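\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\set}[1]{\ensuremath{\left\{#1\right\}}}
\newcommand{\seq}[1]{\ensuremath{\left[#1\right]}}
\newcommand{\DC}{\emph{DC}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\SPACING}{\mbox{\sc Spacing}}
\newcommand{\SPACINGF}{\mbox{\sc Spacing}\ensuremath{_{F}}}
\newcommand{\SPACINGH}{\mbox{\sc Spacing}\ensuremath{_{h}}}
\newcommand{\SPACINGONE}{\mbox{\sc Spacing1}}

\title{Short Hardness Proofs for the\\ Global SPACING Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The global \SPACING\ constraint controls the distances between repetitions of a value in a sequence. Narodytska, Sko\v{c}ovsk\'y and Walsh proved that enforcing domain consistency on it is NP-hard. We give a simpler proof, a direct reduction from SAT in which the only requirement is that the first occurrence of a literal be followed immediately by a second. We then give short proofs of their hardness results for the forced constraint and for two voices. Each of these constraints turns out to be hard already when the number of required occurrences is two.
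\end{abstract}

\section{Introduction}

A student has to revisit a topic neither too early nor too late~\cite{nks}, and a voice in a rhythmic composition has to repeat its pattern without colliding with other voices~\cite{music}. Narodytska, Sko\v{c}ovsk\'y and Walsh~\cite{nsw} introduced the \SPACING\ constraint to model both situations. Their central complexity result is that enforcing domain consistency on \SPACING\ is NP-hard \cite[Theorem~1]{nsw}. They extend it to the case where every spaced value has to occur \cite[Theorems~2 and~3, Corollary~1]{nsw} and to two periodic voices \cite[Theorem~6]{nsw}. We know of no other proofs of these results.

Their reductions carry a truth assignment through a table with a row for every clause, and must show that the rows agree. For the basic constraint this is done by counting occurrences. Without a maximum distance it takes an induction over the rows, and for two voices it takes several copies of every literal and a separate consistency gadget. We avoid these steps by two observations. First, a literal need not be carried along at all, because the constraint already restricts where its \emph{first} occurrence can be. Second, if two periods differ by one, then one voice runs down the columns of a table and the other runs down its diagonals, and the diagonal of a square meets every column of that square.

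Several ingredients are borrowed. Using literals as values, with one domain per clause and one per complementary pair, is standard for global constraints~\cite{bhhw} and is also the starting point of~\cite{nsw}. Our first three reductions from SAT in effect simulate the NP-hard \textsc{Uses} constraint~\cite{roots}, which lets one group of variables take only values taken by another. Padding with a dummy value, storing the false literals in an extra block, and shifting one voice against the other all come from~\cite{nsw}. Letting a propositional variable block the slots of its false literal is familiar from interval selection, see Spieksma~\cite{spieksma}. For two repetitions, our two-voice instances are close to rainbow matchings in paths, which Le and Pfender~\cite{lp} showed to be hard. None of the hardness results just mentioned is used in our proofs.

Section~2 fixes the notation and Section~3 proves the main theorem. Section~4 treats the forced constraint, and Section~5 treats two voices. The tractable cases and filtering algorithms of~\cite{nsw} are not considered here.

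\section{Background}

\subsection{Constraint Satisfaction Problems (CSP)}

Let $X=\seq{X_1,\ldots,X_n}$ be variables with finite domains, and let $D$ be the union of the domains. We call the indices $1,\ldots,n$ \emph{places}. A \emph{support} of a constraint on $X$ gives every place a value from its domain so that the constraint holds. Enforcing \emph{domain consistency} (\DC) deletes from each domain the values that no support uses at that place. The domains become empty exactly when there is no support. It is therefore enough to prove that the existence of a support is NP-hard to decide.

\subsection{Propositional Satisfiability (SAT)}

Throughout, $\phi$ is a CNF formula with variables $x_1,\ldots,x_v$ and nonempty clauses $C_1,\ldots,C_c$, where $c\geq 1$. Clauses are sets of literals, and $\lit(\phi)$ is the set of all $2v$ literals. A set of literals is \emph{consistent} if it contains no complementary pair. The formula has a model iff some consistent set meets every clause, and deciding this is NP-complete~\cite{cook}. We use the domains
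\[
V_i=\set{x_i,\neg x_i}\quad(1\leq i\leq v)\qquad\text{and}\qquad Z=\set{0},
\]
where $0$ is a dummy value that is never subject to spacing. All our constructions clearly take polynomial time. The examples use
\[
\phi_0=\seq{\set{x,y},\set{\neg x,y},\set{\neg x,\neg y}},\quad\text{with the model }\set{\neg x,y}.
\]

\section{The Global \SPACING\ Constraint}

\begin{definition}[\cite{nsw}]
Let $S\subseteq D$, and let $A=\seq{a_1,\ldots,a_{k-1}}$ and $B=\seq{b_1,\ldots,b_{k-1}}$ be sequences of natural numbers with $a_i\leq b_i$. The constraint $\SPACING(S,A,B,X)$ requires the following for all $d\in S$ and $1\leq i<k$. If $d$ has an $i$th occurrence in $X$, at place $j$, then it has an $(i+1)$st occurrence, at a place $j'$ with $a_i\leq j'-j\leq b_i$.
\end{definition}

Thus a value of $S$ may be absent, and its occurrences after the $k$th are unrestricted. For $k=2$ and $A=B=\seq{1}$ the constraint says just this: \emph{the first occurrence of a value of $S$ is immediately followed by the same value.}

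\begin{theorem}\label{thm:main}
Enforcing \DC\ on \SPACING\ is NP-hard, even for $k=2$ and $A=B=\seq{1}$.
\end{theorem}

\begin{proof}
Given $\phi$, let $S=\lit(\phi)$ and take the $2v+2c$ domains
\begin{equation}\label{eq:main}
V_1,V_1,\;V_2,V_2,\;\ldots,\;V_v,V_v,\quad Z,C_1,\;Z,C_2,\;\ldots,\;Z,C_c .
\end{equation}

In a support, every literal that occurs fills two adjacent places. For $x_i$ or $\neg x_i$, these can only be the two places with domain $V_i$, so the two literals cannot both occur. Hence the literals that occur form a consistent set. It meets every clause, because every clause is a domain. So $\phi$ has a model.

Conversely, given a model, assign a true literal to every place whose domain is not $Z$. A literal that occurs is true, and so its first two occurrences are the adjacent places with its domain $V_i$. This is a support.
\qed
\end{proof}

For $\phi_0$ the domains and a support are:
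\[
\begin{array}{cccccccccc}
\set{x,\neg x}&\set{x,\neg x}&\set{y,\neg y}&\set{y,\neg y}&\;Z\;&\set{x,y}&\;Z\;&\set{\neg x,y}&\;Z\;&\set{\neg x,\neg y}\\
\hline
\neg x&\neg x&y&y&0&y&0&y&0&\neg x
\end{array}
\]

It is remarked in~\cite{nsw} that the hardness can be traced to the numbers of occurrences alone. This too has a short proof, in which no value can occur more than $k$ times. It is the classical argument for general factors with degree set $\set{0,3}$, see~\cite{cornuejols}, and~\cite{quimper} for the related result on cardinality constraints.

\begin{proposition}\label{prop:count}
Enforcing \DC\ on \SPACING\ is NP-hard for $k=3$, $A=\seq{1,1}$ and $B=\seq{n,n}$, that is, with neither distance condition.
\end{proposition}

\begin{proof}
Given a family $S$ of three-element sets with union $\set{1,\ldots,n}$, it is NP-complete to decide whether some subfamily partitions $\set{1,\ldots,n}$ \cite[Problem SP2]{gj}. Let the domain of $X_j$ consist of the members of $S$ that contain $j$. The constraint says that a member which occurs does so at least three times, that is, at all three of its elements. So the supports are exactly the required partitions.
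\qed
\end{proof}

\section{The Forced Global \SPACING\ Constraint (\SPACINGF)}

\begin{definition}[\cite{nsw}]
The constraint $\SPACINGF(S,A,B,X)$ requires $\SPACING(S,A,B,X)$ and, in addition, that every value of $S$ occurs in $X$.
\end{definition}

We first consider the case without a minimum distance. Here we only have to make room for the false literals, and we do so after the clauses.

\begin{theorem}\label{thm:nomin}
Enforcing \DC\ on \SPACINGF\ is NP-hard, even for $k=2$ and $A=B=\seq{1}$.
\end{theorem}

\begin{proof}
Keep $S=\lit(\phi)$ and append $Z,V_1,V_1,\ldots,V_v,V_v$ to the domains~\eqref{eq:main}. In a support, a literal assigned to a clause place has its first occurrence before the appended part, so it fills the first pair of places with its domain $V_i$. Hence the literals at the clause places are consistent, and $\phi$ has a model. Conversely, given a model, fill~\eqref{eq:main} as before and fill the appended pairs with the false literals. Now every literal occurs, and its first two occurrences are adjacent.
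\qed
\end{proof}

Without a maximum distance, we make the false literals occur just before the clauses. They are then too recent to be repeated there.

\begin{theorem}\label{thm:nomax}
Enforcing \DC\ on \SPACINGF\ is NP-hard, even for $k=2$ and $B=\seq{n}$.
\end{theorem}

\begin{proof}
Let $S=\lit(\phi)$, $a=v+c$ and $A=\seq{a}$. Write $V$ for the block $V_1,\ldots,V_v$, and take the domains
\[
V,\quad\underbrace{Z,\ldots,Z}_{c-1},\quad V,\quad C_1,\ldots,C_c,\quad V,\quad V .
\]
The first three copies of $V_i$ are at the places $i$, $a-1+i$ and $2a-1+i$. The clause $C_j$ is at the place $a-1+v+j$.

Given a support, let $l_i$ be the literal at place $i$. This is its first occurrence, so it cannot recur only $a-1$ places later. Hence place $a-1+i$ holds the first occurrence of the complement of $l_i$. The place of $C_j$ follows at distance $v+j-i<a$, so it does not hold this complement. Thus every clause place holds one of $l_1,\ldots,l_v$, and these literals form a model.

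Conversely, given a model, put the false literals in the second and third copies of $V$. Put true literals in the other two copies and at the clause places. A false literal occurs exactly twice, at distance $a$. A true literal occurs once in the first $v$ places and occurs again, but not before place $a+v$. This is a support.
\qed
\end{proof}

For $\phi_0$ we have $a=5$, and a support, divided into the six blocks, is
\[
\neg x,\,y\;\mid\;0,\,0\;\mid\;x,\,\neg y\;\mid\;y,\,y,\,\neg x\;\mid\;x,\,\neg y\;\mid\;\neg x,\,y .
\]

We can now recover \cite[Corollary~1]{nsw}, with $k=2$.

\begin{corollary}
Enforcing \DC\ on \SPACING\ with $k=2$ is NP-hard under any set of the following conditions that does not include both {\rm(3)} and {\rm(4)}.
\begin{enumerate}
\item[\rm(1)] Every value of $S$ is required to occur in the first $p$ places, for a given $p\leq n$.
\item[\rm(2)] Each of the sequences $A$ and $B$ is constant.
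\item[\rm(3)] All $a_i$ equal $1$.
\item[\rm(4)] All $b_i$ equal $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the reduction of Theorem~\ref{thm:nomax} if (4) is included, and that of Theorem~\ref{thm:nomin} otherwise. Both satisfy (2). In both, the passage from a support to a model uses only \SPACING, while the support built from a model contains every literal. So both are correct with or without (1), where $p$ is the length of the constructed sequence.
\qed
\end{proof}

If $p$ is to be a small fixed fraction of $n$, append copies of $Z$, and in case (4) let $B$ follow the new length.

\section{The $h$-Voice Global \SPACING\ Constraint (\SPACINGH)}

\begin{definition}[\cite{nsw}]
Let $S\subseteq D$ and $pk\leq n$. The constraint $\SPACINGONE(S,p,k,X)$ requires that each $d\in S$ occurs exactly at the places $j,j+p,\ldots,j+(k-1)p$, for some $j\leq p$ depending on $d$. For pairwise disjoint sets $S_1,\ldots,S_h$, the constraint $\SPACINGH(\seq{S_1,\ldots,S_h},\seq{p_1,\ldots,p_h},k,X)$ is the conjunction of the $h$ \emph{voices} $\SPACINGONE(S_t,p_t,k,X)$, $1\leq t\leq h$.
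\end{definition}

\begin{theorem}\label{thm:voices}
Enforcing \DC\ on \SPACINGH\ is NP-hard for $h=2$, even for $k=2$ and $p_2=p_1+1$.
\end{theorem}

\begin{proof}
Given $\phi$, choose $k\geq 2$ so that no literal lies in more than $k$ clauses. The first voice has a value $e_j$ for each clause $C_j$, and period $p=2vk$. The second voice has a value $z_i$ for each variable $x_i$, and period $p+1$. Let $n=k(p+1)$.

Write the first $kp$ places row by row into a table with $k$ rows and $p$ columns. Cut the table into $2v$ squares of size $k\times k$, one for each literal. In the square of a literal, reserve a separate column for each clause containing that literal. The domains are as follows:
\begin{itemize}
\item $0$ is allowed at all $n$ places;
\item $e_j$ is allowed in the columns reserved for $C_j$;
\item $z_i$ is allowed on the main diagonals of the squares of $x_i$ and $\neg x_i$.
\end{itemize}

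A step of $p$ places moves one cell down, and a step of $p+1$ places moves one cell down and one to the right. Each value must start in the top row, since place $p+1$ is on none of the diagonals. So a support is exactly a choice of one reserved column for each $e_j$ and one of the two diagonals for each $z_i$, such that no cell is chosen twice; all other places take $0$. Two chosen columns never meet, and neither do two chosen diagonals. A column meets a diagonal iff they lie in the same square.

Call a literal \emph{false} if the diagonal of its square is chosen, and \emph{true} otherwise. The choices of diagonals are then exactly the truth assignments, and $e_j$ has a free column iff $C_j$ contains a true literal. Hence there is a support iff $\phi$ has a model.

This proves hardness for $h=2$. To have $k=2$, first apply Tovey's transformation~\cite{tovey}. For each variable $x$ with $m\geq2$ occurrences, replace the occurrences by new variables $x^1,\ldots,x^m$, keeping the signs, and add the clauses $\set{\neg x^t,x^{t+1}}$ for $1\leq t\leq m$, where $x^{m+1}=x^1$. These clauses make the copies equal, so satisfiability is unchanged. Each literal now lies in at most one old and one new clause.
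\qed
\end{proof}

For $\phi_0$ we may take $k=2$, so $p=8$ and $n=18$. The table below omits the value $0$ and the last two places. The underlined values form a support, in which $x$ and $\neg y$ are false.
\[
\renewcommand{\arraystretch}{1.35}
\setlength{\arraycolsep}{4pt}
\begin{array}{||c|c||c|c||c|c||c|c||}
\multicolumn{2}{c}{x}&\multicolumn{2}{c}{\neg x}&\multicolumn{2}{c}{y}&\multicolumn{2}{c}{\neg y}\\
\hline
e_1,\underline{z_x}& &\underline{e_2},z_x&\underline{e_3}&\underline{e_1},z_y&e_2&e_3,\underline{z_y}& \\
\hline
e_1&\underline{z_x}&\underline{e_2}&\underline{e_3},z_x&\underline{e_1}&e_2,z_y&e_3&\underline{z_y}\\
\hline
\end{array}
\]

\section{Conclusions}

All the hardness results of~\cite{nsw} follow from short, direct reductions. For \SPACING\ and \SPACINGF, the position of a first occurrence does the work of the counting and row-by-row arguments. The sequences have $O(v+c)$ places instead of $\Theta(vc)$. For two voices, one square per literal replaces the copying and consistency gadgets. Theorems~\ref{thm:main}--\ref{thm:voices} hold with $k=2$, the least value for which any repetition is required, whereas $k$ grows with the number of clauses in the original reductions.

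\end{document}
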